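# Noise-Independent Guarantees for Sampling Graph Signals via Greedy Selection and Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ nodes from which to reconstruct a noisy $k$-bandlimited graph signal with small mean square error (MSE). For general priors, the known approximation factors for greedy selection tend to zero with the noise variance. We prove factors that hold for every prior and every noise level, and that depend on the graph only through the coherence $\mu\in[1,N/k]$ of the band. The randomized greedy algorithm of Hashemi, Shafipour, Vikalo and Mateos attains an $\Omega(\mu^{-1/3})$ fraction of the optimal MSE reduction, and this exponent is exact. When $\mu=1$, as on vertex-transitive graphs, plain greedy attains $1-\mathrm e^{-1/(1+k/N)}$. We also round the semidefinite programming (SDP) relaxation to obtain an $\Omega(\mu^{-1/5})$ fraction, and show that no polynomial-time algorithm has a better order unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

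**Index Terms:** graph signal processing, sampling, coherence, weak submodularity, semidefinite programming, hardness of approximation

## 1. Introduction

Let $\mathcal G$ be a weighted graph on $N$ nodes, and let $x\in\mathbb R^N$ assign a value to each node. The signal $x$ is *$k$-bandlimited* if it lies in the span of $k$ known graph Fourier modes. Without noise, $k$ suitable nodes determine such a signal. With noise, different sets of $k$ nodes give different reconstruction errors, and finding the best set is a hard combinatorial problem.

Greedy methods for this problem are usually analyzed through weak submodularity [1]–[4]. The main theorem of Hashemi et al. [1] states that a randomized greedy algorithm attains a fraction $1-\mathrm e^{-1/c}-\epsilon^\beta/c$ of the optimal MSE reduction. Here $\epsilon$ is a tuning parameter, $\beta\ge1$, and $c$ is a curvature, which they bound by $\kappa(P)^2(1+\lambda_{\max}(P)/\sigma^2)^3$ for a prior covariance $P$ with condition number $\kappa(P)$ and noise variance $\sigma^2$. Later work allows $c=1+\rho$, where $\rho$ is the largest signal-to-noise ratio (SNR) at a node [4], [5]. Mussmann [6] bounds the ratio of the MSEs themselves by $\rho+1.582$. All of these bounds become vacuous as $\sigma\to0$.

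Noise-independent greedy bounds are known under restrictions on the prior, such as a sign-balanced or diagonally dominant precision matrix; see [5] and its references. Determinantal rounding of the SDP relaxation is nearly optimal when the budget is several times the dimension [7], [8] or the effective dimension [9]. At high SNR, a budget equal to the bandwidth lies outside this range.

In this paper, we remove the dependence on both the noise and the prior. We use the fact that the nodes form a tight frame for the band, so that a direction with large error is visible in the marginal gains of many nodes. The relevant parameter is then the coherence $\mu$. First, we give an SDP rounding with factor $1/(5+2\mu^{1/5})$. Next, we show that the unmodified algorithm of [1] has factor $1-\mathrm e^{-(1-\epsilon)/c}$ with $c=4+(4\mu)^{1/3}$. Finally, we prove matching lower bounds. For $\rho\ge1$ and fixed $\epsilon$, the worst-case factors are as follows, the second assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

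| Method | Worst-case factor |
|---|---|
| Greedy and randomized greedy | $\Theta(\max\{\mu^{-1/3},\rho^{-1}\})$ |
| Best polynomial-time algorithm | $\Theta(\max\{\mu^{-1/5},\rho^{-1/2}\})$ |

**Notation.** We write $[N]=\{1,\dots,N\}$ and identify a set with its indicator vector. The symbol $\preceq$ denotes the positive semidefinite (PSD) order. For a vector $\xi$, $e_k(\xi)$ is the $k$th elementary symmetric polynomial, and $\xi_{-i}$ is $\xi$ without its $i$th entry. For a matrix $L$, $e_k(L)$ is the sum of its principal $k\times k$ minors.

## 2. Preliminaries and Problem Statement

We use the model of [1]. The signal is $x=U\bar x$, where $U\in\mathbb R^{N\times k}$ has orthonormal columns and rows $u_j^\top$. The vector $\bar x$ has mean zero and an arbitrary covariance $P\succ0$. Each sample is corrupted by white noise of variance $\sigma^2$. Replacing $P$ by $P/\sigma^2$, we take $\sigma=1$. We assume $k\ge2$, since $k=1$ is solved by inspection.

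For $z\in[0,1]^N$, put
$$a_j=P^{1/2}u_j,\qquad A_z=\sum_jz_ja_ja_j^\top,$$
$$\Sigma_z=\Big(P^{-1}+\sum_jz_ju_ju_j^\top\Big)^{-1}=P^{1/2}(I+A_z)^{-1}P^{1/2}.$$
The MSE of a sampling set $S$ is $\operatorname{Tr}\Sigma_S$. The MSE reduction $f(z)=\operatorname{Tr}(P-\Sigma_z)$ is monotone and satisfies $f(tz)\ge tf(z)$ for $t\in[0,1]$.

Let $O$ maximize $f$ over sets of at most $k$ nodes. An algorithm has *factor* $\alpha$ if its output $S$ has at most $k$ nodes and $\mathbb Ef(S)\ge\alpha f(O)$. This is the form of guarantee in [1, Theorem 1], namely
$$\mathbb E\operatorname{Tr}\Sigma_S\le\alpha\operatorname{Tr}\Sigma_O+(1-\alpha)\operatorname{Tr}P. \tag{1}$$

Define
$$h_j=\|u_j\|^2,\qquad h=\max_jh_j,\qquad \nu=N/k,\qquad \mu=\nu h,\qquad \rho=\max_j\|a_j\|^2.$$
The *coherence* $\mu$ is familiar from matrix completion [10] and random graph sampling [11]. Since $\sum_ju_ju_j^\top=I$, we have $h_j\le1$ and $\sum_jh_j=k$, so $1\le\mu\le N/k$. If $\mathcal G$ is vertex-transitive and the band is a sum of adjacency or Laplacian eigenspaces, then $UU^\top$ commutes with every automorphism, and hence $\mu=1$.

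**Proposition 1.** *Fix a set $S$. Let $\Sigma=\Sigma_S$, $\ell_j=u_j^\top\Sigma u_j$, and $g_j=f(S\cup\{j\})-f(S)$ for $j\notin S$. Then*
$$g_j=\frac{\|\Sigma u_j\|^2}{1+\ell_j},\qquad \frac{\ell_j^2}{1+\ell_j}\le h_jg_j,\qquad \sum_{j\in S}\Sigma^{1/2}u_ju_j^\top\Sigma^{1/2}\preceq I. \tag{2}$$
*Moreover, for every $T$ disjoint from $S$ and every $\kappa\in[0,1]$,*
$$f(S\cup T)-f(S)\le(1-\kappa)^2\sum_{j\in T}g_j(1+\ell_j)+\kappa^2\operatorname{Tr}\Sigma. \tag{3}$$

*Proof.* The statements in (2) follow in turn from the Sherman–Morrison formula, the Cauchy–Schwarz inequality, and $\sum_{j\in S}u_ju_j^\top\preceq\Sigma^{-1}$. The left side of (3) equals $\operatorname{Tr}(\Sigma B(I+B)^{-1})$, where $B=\sum_{j\in T}\Sigma^{1/2}u_ju_j^\top\Sigma^{1/2}$. Apply $t/(1+t)\le(1-\kappa)^2t+\kappa^2$ to the eigenvalues of $B$. ∎

The formula for $g_j$ appears in [1]. Optimizing (3) over $\kappa$ gives a trace inequality of [6].

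## 3. Schemes for Sampling Graph Signals

### 3.1. Sampling via SDP relaxation and determinantal rounding

Call $z\in[0,1]^N$ *feasible* if $\sum_jz_j=k$. Maximizing $f$ over feasible vectors is an SDP [1]. We shrink a feasible vector before rounding it. Let $\beta_1\ge\dots\ge\beta_k$ be the eigenvalues of $A_z$, and let $\tau_0\in(0,1)$ be the unique positive root of
$$\tau_0k=\sum_{i=1}^{k-1}\frac1{1+\tau_0\beta_i}. \tag{4}$$
Set $\tau(z)=\max\{\tau_0,\,1/(k+1)\}$.

> **Algorithm 1. SDP relaxation with determinantal rounding**
>
> 1. Let $z^\star$ solve the SDP, and let $\bar z=\nu^{-1}\mathbf 1$.
> 2. Let $p$ be whichever of $\tau(z^\star)z^\star$ and $\tau(\bar z)\bar z$ has the larger value of $f$.
> 3. Return a set $S$ of size $k$ drawn with probability proportional to $\det(I+A_S)\prod_{j\in S}p_j/(1-p_j)$.

Step 3 samples a fixed-size determinantal point process, which takes polynomial time [12]. It is a form of proportional volume sampling [7], [8]. The version without a size constraint was analyzed by Dereziński, Liang and Mahoney [9]. The next lemma shows that their covariance bound survives when the size is fixed at $k$.

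**Lemma 1.** *If $z$ is feasible and $p=\tau(z)z$, the set drawn in Step 3 satisfies $\mathbb E\Sigma_S\preceq\Sigma_p$.*

*Proof.* Fix a unit vector $b$. Put $G=UP^{1/2}$, $G'=G(I-bb^\top)$, $D=\operatorname{diag}(p)$ and $W=D(I-D)^{-1}$. Define
$$L=W^{1/2}(I+GG^\top)W^{1/2},\qquad L'=W^{1/2}(I+G'G'^\top)W^{1/2}.$$
Then $L=L'+yy^\top$ with $y=W^{1/2}Gb$, and Step 3 draws $S$ with probability $\det(L_{SS})/e_k(L)$.

Let $A'_z=(I-bb^\top)A_z(I-bb^\top)$. Cramer's rule gives $b^\top(I+A_z)^{-1}b=\det(I+A'_z)/\det(I+A_z)$ for every $z$. Also $\det(I+L)=\det(I+W)\det(I+A_p)$, and likewise with primes. Therefore
$$\mathbb E\,b^\top(I+A_S)^{-1}b=\frac{e_k(L')}{e_k(L)},\qquad b^\top(I+A_p)^{-1}b=\frac{\det(I+L')}{\det(I+L)}. \tag{5}$$
Work in an eigenbasis of $L'$, with eigenvalues $\xi_1\ge\dots\ge\xi_N$. The reciprocals of the two ratios in (5) are
$$1+\sum_iy_i^2\,\frac{e_{k-1}(\xi_{-i})}{e_k(\xi)}\qquad\text{and}\qquad1+\sum_i\frac{y_i^2}{1+\xi_i}.$$
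Since $e_k(\xi)=\xi_ie_{k-1}(\xi_{-i})+e_k(\xi_{-i})$, it suffices to prove
$$e_k(\xi_{-i})\le e_{k-1}(\xi_{-i})\quad\text{for all }i. \tag{6}$$

Suppose first that $\tau(z)=\tau_0$. We have $(I+L')^{-1}=(I-D)^{1/2}(I-Y)(I-D)^{1/2}$, where $Y=I-(I+D^{1/2}G'G'^\top D^{1/2})^{-1}\succeq0$. The matrix $A_p'$ has rank at most $k-1$, and its eigenvalues interlace those of $A_p$. Hence, by (4),
$$\sum_i\frac{\xi_i}{1+\xi_i}\le\sum_jp_j+\operatorname{Tr}Y\le\tau_0k+\sum_{i<k}\frac{\tau_0\beta_i}{1+\tau_0\beta_i}=k-1.$$
The numbers $e_n(\xi_{-i})$, $n\ge0$, are thus proportional to the law of a sum of independent Bernoulli variables with mean at most $k-1$. Such a law is unimodal, and by Darroch's theorem [13] every mode is the floor or the ceiling of the mean. This gives (6).

Suppose instead that $\tau(z)=1/(k+1)$. Then $\operatorname{Tr}W\le\sum_jz_j/k=1$. Since $L'-W$ is PSD of rank at most $k-1$, Weyl's inequalities give $\sum_{l\ge k}\xi_l\le1$. Every monomial of $e_k(\xi_{-i})$ contains an index $l\ge k$, so $e_k(\xi_{-i})\le e_{k-1}(\xi_{-i})\sum_{l\ge k}\xi_l$. Again (6) follows. ∎

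**Performance guarantees.** If $\tau(z^\star)$ is not small, rounding loses little. If it is small, we show that the rounded SDP solution removes most of the error outside a few directions. The uniform vector $\bar z$ accounts for those directions.

**Theorem 1.** *For every $U$, $P$ and $\sigma$, Algorithm 1 satisfies $\mathbb Ef(S)\ge\alpha f(z^\star)$, and hence (1), with*
$$\alpha=\max\left\{\frac1{5+2\mu^{1/5}},\ \frac{2(1-1/k)}{1+\sqrt{1+4\rho}}\right\}.$$

*Proof.* Let $V=f(p)$ and $\tau=\tau(z^\star)$. By Lemma 1, $\mathbb Ef(S)\ge V\ge\tau f(z^\star)$.

Since $\operatorname{Tr}A_{z^\star}\le k\rho$, Jensen's inequality applied to (4) shows that $t=\tau_0k/(k-1)$ satisfies $t(1+t\rho)\ge1$. Solving for $t$ gives the second term in $\alpha$.

For the first term, note that every feasible $z$ satisfies
$$\tfrac1k\operatorname{Tr}(I+\tau(z)A_z)^{-1}\le\tau(z)+\tfrac1k\le\tfrac52\tau(z), \tag{7}$$
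by (4) and $\tau(z)\ge1/(k+1)$.

*Step 1: the uniform vector.* Let $\lambda_i$ be the eigenvalues of $P$, and put $\psi_i=\lambda_i^2/(\nu+\lambda_i)$. Since $A_{\bar z}=P/\nu$, we have $f(\bar z)=\sum_i\psi_i=:\Psi$. With $\bar\tau=\tau(\bar z)$, it follows that $V\ge\bar\tau\Psi$. Chebyshev's sum inequality and (7) also give
$$V\ge\sum_i\lambda_i\Big(1-\frac1{1+\bar\tau\lambda_i/\nu}\Big)\ge\big(1-\tfrac52\bar\tau\big)\operatorname{Tr}P.$$
Use the first bound if $\bar\tau\ge2/7$ and the second otherwise. As $\Psi\le\operatorname{Tr}P$, both give $\Psi\le\frac72V$.

*Step 2: the remaining error.* Put $B=\tau A_{z^\star}$, $X=(I+B)^{-1}$ and $\chi=\operatorname{Tr}X/k$. In an eigenbasis of $P$, the diagonal entries of $X$ lie in $[0,1]$ and sum to $k\chi$. The identity $\lambda_i^2=\psi_i\lambda_i+\nu\psi_i$ implies $\lambda_i\le\psi_i+\sqrt{\nu\psi_i}$. By Cauchy–Schwarz,
$$\operatorname{Tr}P=f(\tau z^\star)+\operatorname{Tr}(PX)\le V+\Psi+\sqrt{\nu\Psi k\chi}. \tag{8}$$

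*Step 3: coherence.* We have $\operatorname{Tr}(P(I-X))\le V$ and $\operatorname{Tr}(P^{-1}B)=\tau\sum_jz_j^\star h_j\le\tau kh$. Let $x_i$ be the eigenvalues of $X$. Cauchy–Schwarz for $P^{1/2}(I-X)^{1/2}$ and $P^{-1/2}B^{1/2}$, followed by Jensen's inequality, gives
$$V\tau kh\ge\Big(\sum_i\frac{1-x_i}{\sqrt{x_i}}\Big)^2\ge\frac{k^2(1-\chi)^2}{\chi}.$$
Thus $k\le V\tau h\chi/(1-\chi)^2$. Substituting this and Step 1 into (8),
$$\operatorname{Tr}P\le V\Big(\frac92+\sqrt{\tfrac72\mu\tau}\,\frac{\chi}{1-\chi}\Big). \tag{9}$$

If $1/\tau\le5+2\mu^{1/5}$, the bound $V\ge\tau f(z^\star)$ finishes the proof. Otherwise $\tau\le\frac12\mu^{-1/5}$, and (7) gives $\chi/(1-\chi)\le\frac54\mu^{-1/5}$. Then (9) yields $f(z^\star)\le\operatorname{Tr}P\le(5+2\mu^{1/5})V$. ∎

The proof uses only the feasibility of $z^\star$, so solving the SDP approximately costs only the solver's relative error.

### 3.2. Sampling via the randomized greedy scheme

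We now turn to the algorithm of [1], which adapts the stochastic greedy method of [14] and needs no SDP.

> **Algorithm 2. Randomized greedy [1], with parameter $\epsilon\in(0,1)$**
>
> 1. Start with $S=\emptyset$ and repeat Steps 2 and 3 until $|S|=k$.
> 2. Draw a uniformly random pool of $s=\lceil\nu\ln(1/\epsilon)\rceil$ nodes from $[N]\setminus S$, taking all of them if fewer remain.
> 3. Add to $S$ a node of the pool with the largest gain $g_j$.

*Plain greedy* is the variant whose pool is always $[N]\setminus S$.

**Performance guarantees.** Earlier analyses compare the value of $O$ with the marginal gains of the nodes of $O$. We compare it with the largest gains in the whole graph. Averaging over all candidates was also used by Fornace and Lindsey [15], to compare greedy Nyström approximation with determinantal sampling.

In the notation of Proposition 1, let $\Delta$ be the sum of the $k$ largest gains $g_j$ with $j\notin S$, or of all of them if fewer than $k$ nodes remain. Since $h_j\le1$ and $\sum_jh_j=k$,
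$$\sum_{j\notin S}h_jg_j\le\Delta,\qquad\sum_{j\notin S}g_j\le\nu\Delta. \tag{10}$$

**Lemma 2.** *For $0\le r\le k$, the sum $\Lambda_r$ of the $r$ largest eigenvalues of $\Sigma$ satisfies*
$$\Lambda_r\le r+2\Delta+\sqrt{2r\nu\Delta}.$$

*Proof.* Let $\Pi$ project onto $r$ leading eigenvectors of $\Sigma$, and put $x_j=u_j^\top\Pi\Sigma u_j\in[0,\ell_j]$. The frame identity gives $\sum_jx_j=\Lambda_r$ and $\sum_j\|\Pi u_j\|^2=r$. We split the nodes into three groups.

- The nodes of $S$ contribute at most $r$, by the last statement of (2).
- If $j\notin S$ and $\ell_j>1$, then $x_j\le\ell_j\le2h_jg_j$ by (2). These nodes contribute at most $2\Delta$, by (10).
- If $j\notin S$ and $\ell_j\le1$, then $x_j\le\|\Pi u_j\|\,\|\Sigma u_j\|\le\|\Pi u_j\|\sqrt{2g_j}$. These nodes contribute at most $\sqrt{2r\nu\Delta}$, by Cauchy–Schwarz and (10). ∎

**Theorem 2.** *The following hold for every $U$, $P$ and $\sigma$.*

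*(a) Algorithm 2 satisfies (1) with*
$$\alpha=1-\mathrm e^{-(1-\epsilon)/c},\qquad c=\min\big\{1+\rho,\ 4+(4\mu)^{1/3}\big\}.$$

*(b) Plain greedy satisfies (1) with*
$$\alpha=1-\mathrm e^{-1/c'},\qquad c'=\min\big\{1+\rho,\ \mu^{1/3}+\mu^{2/3}k/N\big\}.$$

*Proof.* Fix the current set $S$, and put $E=f(S\cup O)-f(S)\ge f(O)-f(S)$. Taking $\kappa=0$ in (3) and using $\ell_j\le\rho$ gives the known bound $E\le(1+\rho)\Delta$.

(a) Let $\theta=(\mu/2)^{1/3}$, so that $1/\theta\le2$. Split $O\setminus S$ into the set $O_1$ of nodes with $\ell_j>1+\theta$ and the set $O_2$ of the others. Put $\Delta_i=\sum_{j\in O_i}g_j$, so that $\Delta_1+\Delta_2\le\Delta$. By (3) with $\kappa=0$,
$$f(S\cup O_2)-f(S)\le(2+\theta)\Delta_2.$$

For $j\in O_1$, (2) gives $hg_j\ge\ell_j-1>\theta$. Hence $r:=|O_1|\le h\Delta_1/\theta$. The matrix $\Sigma_{S\cup O_2}-\Sigma_{S\cup O}$ is PSD, has rank at most $r$, and is dominated by $\Sigma$. Its trace is therefore at most $\Lambda_r$. We have $r\le2\Delta_1$ and $2r\nu\le2\mu\Delta_1/\theta=4\theta^2\Delta_1$, so Lemma 2 gives
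$$E\le(2+\theta)\Delta_2+2\Delta_1+2\Delta+2\theta\sqrt{\Delta_1\Delta}\le(4+2\theta)\Delta.$$
The last step uses $2\sqrt{\Delta_1\Delta}\le\Delta_1+\Delta$. Since $2\theta=(4\mu)^{1/3}$, we conclude that $E\le c\Delta$.

The rest is the sampling argument of [14]. The pool misses the nodes defining $\Delta$ with probability at most $(1-k/N)^s\le\epsilon$. Given that it meets them, a uniformly chosen node of the intersection is uniform among them. The expected gain of the round is thus at least
$$\frac{(1-\epsilon)\Delta}{k}\ge\frac{1-\epsilon}{ck}\big(f(O)-f(S)\big).$$
After $k$ rounds, $f(O)-\mathbb Ef(S)\le\mathrm e^{-(1-\epsilon)/c}f(O)$.

(b) Let $g=\max_{j\notin S}g_j$. By the same recursion, it suffices to show $E\le c'kg$. The bound $E\le(1+\rho)\Delta\le(1+\rho)kg$ handles the first term of $c'$ and the case $g=0$, so assume $g>0$.

The function $\phi(t)=t^2/(1+t)$ is increasing and convex on $[0,\infty)$. Define $t_1,t_0>0$ by $\phi(t_1)=hg$ and $\phi(t_0)=g/\nu$. By (2), $\ell_j\le t_1$ for $j\notin S$. Jensen's inequality gives
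$$\phi\Big(\frac1N\sum_{j\notin S}\ell_j\Big)\le\frac1N\sum_{j\notin S}h_jg_j\le\frac g\nu.$$
Since $\ell_j\le1$ on $S$, it follows that $\operatorname{Tr}\Sigma=\sum_j\ell_j\le Nt_0+k$.

Put $a=1/(1+t_1)$ and $b=t_0/(1+t_0)$. Then $Nt_0=kg/b$ and $b^2\le g/\nu$. Taking $\kappa=b/(a+b)$ in (3),
$$E\le(1-\kappa)^2\frac{kg}a+\kappa^2\Big(\frac{kg}b+k\Big)\le kg\Big(\frac1{a+b}+\frac1{\nu(a+b)^2}\Big).$$
It remains to check that $a+b\ge\mu^{-1/3}$. This is clear if $a+b\ge1$. Otherwise $1-a\ge b/(a+b)$ and $1-b\ge a/(a+b)$, so
$$\mu=\frac{\phi(t_1)}{\phi(t_0)}=\frac{(1-a)^2(1-b)}{ab^2}\ge\frac1{(a+b)^3}.\qquad∎$$

When $\mu=1$, part (b) tends to the submodular factor $1-1/\mathrm e$ as $k/N\to0$, whatever the prior and noise.

The theorem is also informative when only $\mu\le N/k$ is known. The road-network experiment of [1] has $N=2642$, $k=600$ and $\sigma^2=10^{-2}$. There Theorem 2 gives $\alpha\ge0.12$ for $\epsilon=0.1$, and $\alpha\ge0.35$ for plain greedy. The explicit bound of [1] is below $10^{-6}$ whenever $\lambda_{\max}(P)\ge1$.

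## 4. Worst-Case Instances

We now show that the exponents in Theorems 1 and 2 cannot be improved. Instances are specified by $P$ and vectors $a_j$ with $\sum_ja_ja_j^\top=P$, so that the vectors $u_j=P^{-1/2}a_j$ form a tight frame. Any such $U$ spans the leading eigenspace of the graph with real weight matrix $UU^\top$.

### 4.1. Instances for greedy selection

**Theorem 3.** *Fix $\epsilon\in(0,1)$, an even $k$, and an integer $R\ge16$ divisible by $4$. There is an instance with $\mu\le R^3$ and $\rho=R+1$ on which both Algorithm 2 and plain greedy have $\mathbb Ef(S)\le(13/R)f(O)$.*

*Proof.* Let $\lambda$ be a large integer, and let $P$ consist of $k/2$ blocks $\lambda\operatorname{diag}(R,1)$. Each block carries the following vectors $a_j$:

- the pair $(1,\pm\sqrt R)$;
- $(\lambda R-2)R/4$ copies of $(2/\sqrt R,0)$, called *lures*;
- $(\lambda-2R)R/4$ copies of $(0,2/\sqrt R)$.

Then $\sum_ja_ja_j^\top=P$ and $\rho=R+1$. Also $h\le(R+1)/\lambda$ and $\nu\le\lambda R(R+1)/8$, so $\mu\le R^3$. Selecting all the pairs gives $f(O)\ge k\lambda R/3$.

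Suppose only lures have been selected so far. Each block of $\Sigma$ is then $\lambda\operatorname{diag}(Rv,1)$ for some $v\le1$. By (2), every node other than a lure has gain below $2\lambda$, and a lure has gain $4\lambda v^2/(1+4v/R)\le4\lambda$.

Some block contains at most one selected lure. In that block $v\ge4/5$, so its lures have gain above $2\lambda$. For large $\lambda$ they form at least a $1/k$ fraction of all nodes, and $s\to\infty$ as $\lambda\to\infty$. With probability tending to one, every round therefore selects a lure, and $f(S)\le4k\lambda\le(12/R)f(O)$. ∎

### 4.2. Instances for all polynomial-time algorithms

**Theorem 4.** *Fix an integer $R>500$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has factor $500/R$ on all instances with $\mu\le4R^5$ and $\rho\le4R^2$.*

The proof uses two published results.

*Label Cover* [16], [17]. An instance is a bipartite graph with a list of admissible label pairs for each edge. A labeling of the vertices satisfies an edge if it assigns it an admissible pair. There is $\eta<1$ such that, for each fixed $n$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta^n$ fraction of the edges. This holds with vertex degrees $D_v\in\{3^n,5^n\}$ and at most $q=7^n$ admissible pairs per edge.

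*Restricted isometry* [18, Theorem 9.2]. There is a constant $C_0$ such that, whenever $1\le t\le M$ and $D\ge C_0t\ln(\mathrm eM/t)$, there are $M$ unit vectors in $\mathbb R^D$ of which any at most $t$ have Gram matrix $\succeq\frac12I$.

We also need a resolvent bound, which we prove by the standard leave-one-out method. It lets us compress an instance until its dimension equals the budget.

**Lemma 3.** *Let $R\ge2$, $k=4Rm$ and $d=k-m\ge2R^2$. Let $\Gamma\succeq0$ be $k\times k$ with $\operatorname{Tr}\Gamma\le2R^2k$, and let $Z$ have $d$ independent columns distributed as $\mathcal N(0,\Gamma/d)$. Then $Q=(I+ZZ^\top)^{-1}$ satisfies*
$$\mathbb EQ\preceq\Big(I+\frac\Gamma{8R}\Big)^{-1}+\frac{256R^2}{d}I.$$

*Proof.* Rotate so that $\Gamma=\operatorname{diag}(\gamma_i)$. The rows of $Z$ are then $\sqrt{\gamma_i}\,x_i^\top$, with independent $x_i\sim\mathcal N(0,I/d)$. By sign symmetry, $\mathbb EQ$ is diagonal.

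Let $\tilde Q=(I+Z^\top Z)^{-1}$, and let $\tilde Q_i$ be the same matrix with row $i$ of $Z$ removed. Then
$$Q_{ii}=\frac1{1+\gamma_i\zeta_i},\quad\text{where }\zeta_i=x_i^\top\tilde Q_ix_i.$$
Moreover, $0\le\operatorname{Tr}\tilde Q_i-\operatorname{Tr}\tilde Q\le1$ and $\operatorname{Tr}Q=\operatorname{Tr}\tilde Q+m$.

Put $\omega=\mathbb E\operatorname{Tr}\tilde Q/d$, so that $\omega\le\mathbb E\zeta_i\le\omega+1/d$. Applying Jensen's inequality twice,
$$\omega+\frac1{4R}\ge\frac{\mathbb E\operatorname{Tr}Q}{k}\ge\frac1{1+2R^2(\omega+1/d)}.$$
If $\omega\le1/(4R)$, this gives $2+R/2\ge2R$, which is false. Hence $\mathbb E\zeta_i>1/(4R)$.

Given $\tilde Q_i$, the variance of $\zeta_i$ is at most $2/d$. Replacing one row changes $\operatorname{Tr}\tilde Q_i$ by at most one, so the Efron–Stein inequality [19] gives $\operatorname{Var}\operatorname{Tr}\tilde Q_i\le k$. Thus $\operatorname{Var}\zeta_i\le2/d+k/d^2\le4/d$. By Chebyshev's inequality, $\zeta_i<1/(8R)$ has probability at most $256R^2/d$, which proves the lemma. ∎

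*Proof of Theorem 4.* Choose a constant $n$ so large that $\delta=n^{-2}$ satisfies
$$4C_0\delta\ln(\mathrm eq/\delta)\le1,\qquad\eta^n\le\delta^2/R^3.$$
Take a Label Cover instance with $m$ edges. By taking disjoint copies, we may assume that $m$ is large. Put $k=4Rm$ and $d=k-m$. Asymptotic notation refers to $m\to\infty$ with $R$ and $n$ fixed.

*Construction.* For each edge and each of its admissible pairs, create $4R$ *items*. There are at most $qk$ items. A *slot* is a vertex together with a label. Each item belongs to two slots, one at each endpoint of its edge.

A slot at $v$ contains at most $4RD_vq$ items. Give it its own copy of $\mathbb R^{RD_v}$, and assign unit vectors in this space to its items so that any at most $4\delta RD_v$ of them have Gram matrix $\succeq\frac12I$. Such vectors exist by the choice of $n$, and these configurations have constant size.

In the direct sum of the slot spaces, let $c_j$ be $R$ times the sum of the two unit vectors of item $j$. Thus $\|c_j\|^2=2R^2$. Let $\Phi$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. For an item $j$ of edge $e$, put
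$$a_j=\big(\pm(4R)^{-1/2}\mathbf 1_e,\ \Phi c_j\big)\in\mathbb R^m\oplus\mathbb R^d,$$
where $\mathbf 1_e$ is the coordinate vector of $e$ and the signs are independent and uniform. With probability $1-o(1)$, every item has $\|a_j\|^2\le3R^2+1$. If this fails, the reduction rejects.

Set $\lambda=4R^2qk$ and $P=\lambda\operatorname{diag}(R^2I_m,I_d)$. The items satisfy $\sum_j\|u_j\|^2\le1$, so $W=I-\sum_ju_ju_j^\top$ is PSD. To complete the frame, take each column $w_i$ of $W^{1/2}$ and add $n_i=\lfloor R^2w_i^\top Pw_i\rfloor+1$ *filler* nodes with $u_j=w_i/\sqrt{n_i}$. Each filler has $\|a_j\|^2\le R^{-2}$.

Since $\operatorname{Tr}P\le\lambda kR/2$, we have
$$N\le qk+k+R^2\operatorname{Tr}P\le\lambda kR^3.$$
The instance therefore has polynomial size. It also has $\rho<4R^2$ and $h\le\rho/\lambda$, so $\mu<4R^5$.

For a set $S$ of items, let $B$ be the matrix whose rows are the first blocks of the $a_j$, and let $C$ have rows $c_j^\top$. Put
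$$\Gamma=CC^\top,\qquad Z=C\Phi^\top,\qquad Q=(I+ZZ^\top)^{-1},\qquad J=B^\top QB.$$
The leading $m\times m$ block of $(I+A_S)^{-1}$ is $(I+J)^{-1}$. With $F(S)=\operatorname{Tr}(I-(I+J)^{-1})$, it follows that
$$\lambda R^2F(S)\le f(S)\le\lambda R^2F(S)+\lambda k. \tag{11}$$

*Completeness.* Suppose a labeling satisfies every edge, and let $S$ consist of the $k$ items that agree with it. These use one slot per vertex, so $\operatorname{rank}C\le\sum_vRD_v=k/2$.

Let $\Pi$ project onto $\ker C^\top$. Then $\Pi\preceq Q\preceq I$ and $B^\top B=I$. Hence $J\preceq I$, and
$$F(S)\ge\tfrac12\operatorname{Tr}J\ge\tfrac12\operatorname{Tr}(B^\top\Pi B).$$
Over the random signs, the last trace lies in $[0,m]$ and has mean $\operatorname{Tr}\Pi/(4R)\ge m/2$. It is therefore at least $m/4$ with probability at least $1/3$. In that event,
$$f(O)\ge\lambda R^2m/8. \tag{12}$$

*Soundness.* Suppose every labeling satisfies at most $\eta^nm$ edges. Fix the signs and a set $S$ of at most $k$ items. Call a slot at $v$ *heavy* if it contains more than $4\delta RD_v$ items of $S$. Call an edge *exposed* if one of its items in $S$ has both slots heavy.

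If $v$ has $n_v$ heavy slots, counting items gives $\sum_vD_vn_v\le2m/\delta$. So at most $2m/R$ edges have an endpoint with $n_v>R/\delta$. Now give each vertex with $n_v\ge1$ a uniformly random heavy label. Every other exposed edge is satisfied with probability at least $(\delta/R)^2$, so there are at most $\eta^nm(R/\delta)^2\le m/R$ of them. In total, at most $3m/R$ edges are exposed.

Let $b_e$ be the column of $B$ for edge $e$. Each diagonal entry of $I-(I+J)^{-1}$ is at most $\min\{1,J_{ee}\}$. Therefore
$$F(S)\le\frac{3m}R+\operatorname{Tr}(HQ),\qquad H=\sum_{e\text{ unexposed}}b_eb_e^\top. \tag{13}$$

Let $\Pi'$ be the coordinate projection onto the items of $S$ that have a slot which is not heavy. The matrix $\Gamma$ is a sum of PSD matrices, one per slot, so the choice of unit vectors gives $\Gamma\succeq\frac12R^2\Pi'$. For unexposed $e$, the column $b_e$ lies in the range of $\Pi'$. Also $\sum_e\|b_e\|^2\le m$. Lemma 3, applied after padding with zero rows, gives
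$$\mathbb E\operatorname{Tr}(HQ)\le\frac{m}{1+R/16}+\frac{256R^2m}d\le\frac{16m}R+O(1).$$

The gradient of $\operatorname{Tr}(HQ)$ with respect to $Z$ is $-2QHQZ$. Its Frobenius norm is at most $\|H\|_F$, because $\|Q\|\le1$ and $\|QZ\|\le\frac12$. The columns $b_e$ have disjoint supports and $\|b_e\|^2\le q$, so $\|H\|_F^2\le qm$. Slots have bounded size, so $\|\Gamma\|=O(1)$.

As a function of the standard Gaussian matrix $\sqrt d\,\Phi$, the quantity $\operatorname{Tr}(HQ)$ thus has squared Lipschitz constant at most $\|\Gamma\|qm/d=O(1)$. By Gaussian concentration [19, Theorem 5.6], it exceeds $17m/R$ with probability $\mathrm e^{-\Omega(m^2)}$. There are only $2^{qk}=\mathrm e^{O(m)}$ sets of items. By (13), with probability $1-o(1)$, every set of at most $k$ items has $F(S)\le20m/R$.

By (3) with $\kappa=0$, each filler adds at most $\|P\|\,\|a_j\|^2\le\lambda$ to $f$. Together with (11), this gives
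$$f(O)\le20\lambda Rm+2\lambda k=28\lambda Rm. \tag{14}$$

*Decision.* Run an algorithm with factor $500/R$, and accept if its output has $f(S)>30\lambda Rm$. Since $0\le f(S)\le f(O)$, the output has $f(S)\ge(250/R)f(O)$ with probability at least $250/R$. Under (12), this value exceeds $31\lambda Rm$. A satisfiable instance is therefore accepted with probability bounded away from zero. By (14), an instance of the other kind is accepted with probability $o(1)$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finite precision suffices. The bounds above have slack, and $f$, $\mu$ and $\rho$ are Lipschitz in $U$ with polynomial constants. We may therefore write $U$ as a product of plane rotations and round each rotation to a rational one with polynomially many bits. ∎

To obtain the table in Section 1, consider the instances with $\mu\le\mu_0$ and $\rho\le\rho_0$, where $\rho_0\ge1$. Theorems 1 and 2 give the guarantees. The matching limits follow by taking the largest admissible $R$ in Theorems 3 and 4. If no $R$ is admissible, the stated order is a constant and the limit is trivial.

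## 5. Conclusion

We bounded the MSE reduction achievable with $k$ samples of a $k$-bandlimited graph signal, uniformly over priors and noise levels. Randomized greedy sampling loses a factor of order $\mu^{1/3}$, which is a constant for incoherent bands. Determinantal rounding of the SDP reduces the loss to order $\mu^{1/5}$, and this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantees have the form (1) and do not bound the ratio of the MSEs themselves. The exponents are exact, while the best constants remain open.
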